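# A Three-Point Criterion for the Sharpness of Paired Fréchet Bounds on Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The skewness and kurtosis of a causal effect depend on the joint distribution of two potential outcomes, of which an experiment reveals only the marginals. Such quantities are usually bounded by Fréchet inequalities. This work determines exactly how far those inequalities reach when they are applied to two events at a time. Consider a binary exogenous treatment, bounded outcomes, and a function $g$ that is smooth, or arbitrary if the outcomes take finitely many values. We prove that the resulting upper bound on $\mathbb E[g(Y_0,Y_1)]$ is sharp for all marginals if and only if it is sharp for marginals that are uniform on three points. This is an explicit sign condition on $g$. Among functions satisfying it, a strict increase in supermodularity makes the extremal joint distributions more concordant. As applications, we obtain both sharp bounds on the skewness of causal effects and the sharp upper bound on their kurtosis. For two samples of equal size, these bounds are computed exactly from polynomially many assignment problems. We also show that the method does not give the sharp lower bound on the kurtosis.

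## 1 Introduction

The *Fréchet inequalities* bound the probability of a joint event by the probabilities of its parts. They are a standard tool in causal inference because the two potential outcomes $Y_0$ and $Y_1$ of a subject are never observed together [Heckman et al., 1997].

Kawakami and Tian [2025] used them to study the moments of the causal effect $Y_1-Y_0$. They wrote each moment as an integral of joint probabilities and bounded every probability separately. The resulting bounds on skewness and kurtosis can be infinite, and they named tighter bounds as an open problem. Kawakami and Tian [2026] treat supermodular and submodular functions, for which Fréchet bounds are classically sharp [Cambanis et al., 1976, Tchen, 1980]. This covers even moments, and they leave wider classes open. Hashimoto et al. [2026] give bounds that use only marginal moments.

Our first objective is the following question:

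> **(Question 1).** "*For which quantities do Fréchet inequalities give sharp bounds?*"

We apply the inequalities to the difference of two joint probabilities and call the result the *paired Fréchet bound*. It equals the value of an optimal transport problem relaxed from copulas to quasi-copulas. For bounded outcomes and a regular function $g$, we prove that this bound is sharp for all marginals exactly when $g$ avoids one sign pattern on $3\times3$ grids (Theorem 1).

Several transport problems on the line have been solved outside the supermodular class. Examples are threshold functions [Makarov, 1982], concave functions of distance [McCann, 1999], and certain odd functions with equal marginals [Plakhov, 2004]. Quasi-copulas have been used to bound expectations under additional information [Tankov, 2011, Lux and Papapantoleon, 2017], and Bartl et al. [2022] study the sharpness of the associated pointwise bounds. To our knowledge, the functions for which the quasi-copula relaxation is exact have not been characterized.

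We then ask:

> **(Question 2).** "*How are the joint distributions that attain the bounds related?*"

Suppose that two regular functions satisfy our condition and differ by a strictly supermodular function. We show that their extremal joint distribution functions are pointwise ordered (Theorem 2). The closest result is that of Anderson and Smith [2024], who prove such an ordering in matching models under a single-crossing condition. The functions needed for kurtosis violate single crossing but satisfy our condition.

Finally, we characterize the smooth functions of the causal effect whose paired bound is sharp at every value of the variance (Theorem 3). For bounded outcomes, this gives both sharp bounds on skewness and the sharp upper bound on kurtosis. The extremal distributions form a monotone path from rank preservation to rank reversal (Theorem 4). All proofs are in Appendix A.

## 2 Notations and Backgrounds

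Let $\mathbb I$ be the indicator function and $a_+=\max\{a,0\}$. We write $\langle a,a'\rangle$ for the closed interval with endpoints $a$ and $a'$, in either order.

**Causal effects.** We consider the structural causal model (SCM) $Y:=f_Y(X,U_Y)$, $X:=f_X(U_X)$, with $X\in\{0,1\}$. Let $\mathrm{ACE}=\mathbb E[Y_1-Y_0]$ and $D=Y_1-Y_0-\mathrm{ACE}$. The central moments of the causal effect are $\overline\mu^{(m)}=\mathbb E[D^m]$. Its skewness is $\overline\mu^{(3)}/(\overline\mu^{(2)})^{3/2}$ and its kurtosis is $\overline\mu^{(4)}/(\overline\mu^{(2)})^2$.

**Assumption 1** (Exogeneity and bounded outcomes). For $x=0,1$, we have $Y_x\perp\!\!\!\perp X$, $\mathbb P(X=x)>0$, and $Y_x$ takes values in a compact set $\Omega_x\subset\mathbb R$.

We make no monotonicity assumption on $f_Y$.

**Joint distribution of potential outcomes.** Assumption 1 identifies the cumulative distribution function (CDF) of $Y_x$ as $F_x(y)=\mathbb P(Y\le y\mid X=x)$. Let $\mathcal P$ be the set of joint CDFs $H(s,t)=\mathbb P(Y_0\le s,Y_1\le t)$ with these marginals. Each arises from an SCM with $U_Y=(Y_0,Y_1)$ independent of $U_X$. The sharp upper bound for a continuous function $g$ is therefore
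$$V(g)=\max_{H\in\mathcal P}\mathbb E_H[g(Y_0,Y_1)],$$
and the sharp lower bound is $-V(-g)$.

The Fréchet inequalities state that
$$\underline H(s,t):=(F_0(s)+F_1(t)-1)_+\le H(s,t)\le\min\{F_0(s),F_1(t)\}=:\overline H(s,t).\tag{1}$$
Both $\overline H$ (comonotone) and $\underline H$ (countermonotone) belong to $\mathcal P$.

**Cross differences.** We write
$$\Delta_g(s,t;p,q)=g(s,t)+g(p,q)-g(p,t)-g(s,q).$$
The function $g$ is *supermodular* if this is nonnegative whenever $s<p$ and $t<q$. It is *strictly supermodular* if this is positive, and *submodular* if $-g$ is supermodular.

**Assumption 2** (Regularity of $g$). On $\Omega_0\times\Omega_1$,
$$g(y_0,y_1)=g_0(y_0)+g_1(y_1)+\int\mathbb I(y_0\le s,\ y_1\le t)\,w(ds,dt),$$
where $g,g_0,g_1$ are continuous and $w=w_+-w_-$ is a finite signed measure on $\mathbb R^2$.

Every function satisfies Assumption 2 when $\Omega_0$ and $\Omega_1$ are finite. Every $C^2$ function on $\mathbb R^2$ satisfies it, with $w$ having density $\partial^2g/\partial y_0\partial y_1$ on a rectangle containing $\Omega_0\times\Omega_1$. Taking expectations gives
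$$\mathbb E_H[g]=\mathbb E[g_0(Y_0)]+\mathbb E[g_1(Y_1)]+\int H\,dw.\tag{2}$$
We use Eq. (2) as the definition of $\mathbb E_H[g]$ when $H$ is not a CDF.

## 3 Paired Fréchet Bounds

In this section, we address **(Question 1)** and **(Question 2)** for general functions of the potential outcomes.

### 3.1 Definition of the paired Fréchet bound

Applying Eq. (1) separately at each point of Eq. (2) gives the upper bound
$$U_1(g)=\mathbb E[g_0(Y_0)]+\mathbb E[g_1(Y_1)]+\int\overline H\,dw_+-\int\underline H\,dw_-.$$
This ignores that $H$ cannot be large at one point and small at a nearby point. For $z=(s,t)$ and $z'=(s',t')$, the Fréchet inequality for the union of $\{s'<Y_0\le s\}$ and $\{t'<Y_1\le t\}$ gives
$$H(z)-H(z')\le c(z,z'):=(F_0(s)-F_0(s'))_++(F_1(t)-F_1(t'))_+.\tag{3}$$
Using Eq. (3) for this pair instead of Eq. (1) saves
$$\sigma(z,z')=\overline H(z)-\underline H(z')-c(z,z').$$

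**Definition 1** (Paired Fréchet bound). We define
$$U_2(g)=U_1(g)-\sup_\gamma\int\sigma\,d\gamma,$$
where $\gamma$ ranges over nonnegative measures on pairs $(z,z')$ whose two marginals are at most $w_+$ and $w_-$, respectively.

**Example 1** (Third moment). Let both outcomes be uniform on $\{1,\dots,5\}$. Then $\overline\mu^{(3)}=\sum_{s,t=1}^46(s-t)H(s,t)$, and $U_1=66/5$. The pair $z=(3,2)$, $z'=(2,3)$ has weight $6$ and $\sigma=1/5$, which lowers the bound to $12$. This value is attained by $Y_1=5$ when $Y_0=1$ and $Y_1=Y_0-1$ otherwise.

Let $\mathcal Q$ be the set of all functions $H:\mathbb R^2\to\mathbb R$ satisfying Eqs. (1) and (3). These are the constraints defining quasi-copulas [Alsina et al., 1993, Genest et al., 1999], written on the scale of the outcomes. The set $\mathcal Q$ contains $\mathcal P$, but its elements may give negative mass to rectangles. A standard duality argument yields the following.

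**Lemma 1.** *Under Assumptions 1 and 2, $U_2(g)=\sup_{H\in\mathcal Q}\mathbb E_H[g]$. In particular, $V(g)\le U_2(g)$.*

### 3.2 Sharpness of the paired Fréchet bound

**Definition 2** (Three-point condition). The function $g$ satisfies the *three-point condition* if, for all $a<s<a'$ in $\Omega_0$ and $b<t<b'$ in $\Omega_1$,
$$\max_{p\in\{a,a'\},\ q\in\{b,b'\}}\Delta_g(s,t;p,q)\ge0.\tag{4}$$

Eq. (4) then holds whenever $s\in\langle a,a'\rangle$ and $t\in\langle b,b'\rangle$, because a degenerate cross difference is zero.

The condition forbids one pattern on a $3\times3$ grid. In that pattern, $g$ is strictly submodular on the two diagonal cells and strictly supermodular on the other two.

**Example 2** (The smallest obstruction). Put mass $1/3$ at each of $(a,t)$, $(a',t)$, $(s,b)$, $(s,b')$, and mass $-1/3$ at $(s,t)$. The marginals are uniform on three points. All partial sums along rows and columns are $0$ or $1/3$, so the cumulative function $H^\diamond$ belongs to $\mathcal Q$. If Eq. (4) fails on this grid, then $\mathbb E_{H^\diamond}[g]>V(g)$, as shown in the proof of Theorem 1.

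On larger grids, an element of $\mathcal Q$ can have many interlocking negative masses. The next lemma shows that they create no further obstruction. Call a function on a finite ordered set *V-shaped* if it vanishes at some point and is nondecreasing as one moves away from that point in either direction.

**Lemma 2.** *Let $\Omega_0,\Omega_1$ be finite and let $g$ satisfy the three-point condition. Suppose that $r(s,t)=\varphi(s)+\psi(t)-g(s,t)$ is nonnegative and has a zero in every row and every column. Then $r=A+B$, where every $A(\cdot,t)$ and every $B(s,\cdot)$ is V-shaped.*

This leads to our main theorem.

**Theorem 1** (Sharpness of the paired Fréchet bound). *Under Assumptions 1 and 2, the following are equivalent.*

*(A) $g$ satisfies the three-point condition.*

*(B) $U_2(g)=V(g)$ for all marginal distributions on $\Omega_0$ and $\Omega_1$.*

*(C) $U_2(g)=V(g)$ whenever each marginal is uniform on three points.*

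**Remark.** For marginals uniform on $n$ points, $\mathcal Q$ corresponds to the polytope of alternating sign matrices [Behrend and Knight, 2007, Striker, 2009]. Thus, if a weight matrix has no forbidden $3\times3$ submatrix, its maximum over alternating sign matrices is attained at a permutation matrix.

### 3.3 Ordering the extremal distributions

Unlike $\mathcal P$, the set $\mathcal Q$ is closed under pointwise maxima and minima [Nelsen and Úbeda Flores, 2005]. Theorem 1 therefore makes the lattice argument of Topkis [1978] available.

**Theorem 2** (Ordering of extremal distributions). *Under Assumption 1, let $g$ and $\tilde g$ satisfy Assumption 2 and the three-point condition, and let $\tilde g-g$ be strictly supermodular. If $H\in\mathcal P$ attains $V(g)$ and $\tilde H\in\mathcal P$ attains $V(\tilde g)$, then $H\le\tilde H$ everywhere.*

Anderson and Smith [2024] show that this conclusion can fail without a condition on the functions. Their single-crossing condition lets the cross difference of a rectangle change sign only once as the rectangle moves up or to the right. It implies the three-point condition, because the lower-left, upper-left and upper-right cells of a forbidden grid have signs $-,+,-$. They also allow ordinal comparisons between $g$ and $\tilde g$, which we do not consider.

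## 4 Skewness and Kurtosis of Causal Effects

In this section, we apply Theorems 1 and 2 to the shape of the distribution of causal effects.

### 4.1 Functions satisfying the three-point condition

**Lemma 3.** *Each of the following functions satisfies the three-point condition.*

*(A) Any supermodular or submodular function.*

*(B) $h(y_1-y_0)$, where $h$ is continuous, concave on an interval, and convex on each side of that interval. The interval may be empty, a point, or unbounded.*

*(C) $y_0f_1(y_1)+y_1f_0(y_0)$, for arbitrary $f_0,f_1$.*

*(D) $\alpha y_0y_1+\beta f_0(y_0)f_1(y_1)$, for real $\alpha,\beta$ and nondecreasing $f_0,f_1$.*

Part (B) covers $\pm\tau^m$ for every integer $m\ge1$, and every polynomial of degree at most four whose quartic coefficient is nonnegative. On finite supports it also covers indicators of intervals and half-lines. Part (C) covers weighted averages of the two curves $\mathbb E[Y_1\mid Y_0]$ and $\mathbb E[Y_0\mid Y_1]$. Part (D) covers linear combinations of the Pearson and Spearman correlations of the potential outcomes.

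### 4.2 Bounding the skewness and kurtosis

Sharp bounds on a standardized moment must use the same joint distribution in the numerator and the denominator. We therefore fix the variance.

Let $[v_L,v_U]$ be the range of $\overline\mu^{(2)}$ over $\mathcal P$. For $h\in C^2(\mathbb R)$, put
$$g_\lambda(y_0,y_1)=h(y_1-y_0)+\lambda(y_1-y_0-\mathrm{ACE})^2.$$
For $v\in[v_L,v_U]$, the sharp bound and the paired bound at variance $v$ are
$$\Phi_h(v)=\max\{\mathbb E_H[h(Y_1-Y_0)]:H\in\mathcal P,\ \mathbb E_H[D^2]=v\},$$
$$\Psi_h(v)=\inf_{\lambda\in\mathbb R}\{U_2(g_\lambda)-\lambda v\}.$$

**Theorem 3** (Sharpness at a given variance). *Let $h\in C^2(\mathbb R)$. Under Assumption 1, $\Phi_h=\Psi_h$ holds for all pairs of compactly supported marginals if and only if $h''$ is quasi-convex, that is, all its sublevel sets are intervals.*

**Corollary 1** (Sharp bounds on moments, skewness and kurtosis). *Under Assumption 1, let $h_m(\tau)=(\tau-\mathrm{ACE})^m$.*

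*(A) For every $m$, both bounds in $-U_2(-D^m)\le\overline\mu^{(m)}\le U_2(D^m)$ are sharp.*

*(B) Among joint distributions with $\overline\mu^{(2)}>0$, the following bounds are sharp, with suprema over positive $v\in[v_L,v_U]$:*
$$-\sup_v\frac{\Psi_{-h_3}(v)}{v^{3/2}}\le\text{skewness}\le\sup_v\frac{\Psi_{h_3}(v)}{v^{3/2}},\qquad\text{kurtosis}\le\sup_v\frac{\Psi_{h_4}(v)}{v^2}.$$

*(C) Given jointly attainable values $\overline\mu^{(2)}=v$ and $\overline\mu^{(3)}=u$, the sharp upper bound on $\overline\mu^{(4)}$ is*
$$\inf_{\kappa,\lambda\in\mathbb R}\{U_2(D^4+\kappa D^3+\lambda D^2)-\kappa u-\lambda v\}.$$

The lower bound on kurtosis is not covered, because $-h_4''$ is not quasi-convex.

### 4.3 The extremal distributions

**Theorem 4** (A monotone path of extremal distributions). *Under Assumption 1, let $h\in C^2(\mathbb R)$ have quasi-convex $h''$.*

*(A) There are $H_v\in\mathcal P$, for $v\in[v_L,v_U]$, such that $H_v$ has $\overline\mu^{(2)}=v$ and attains $\Phi_h(v)$. They decrease pointwise in $v$, from $\overline H$ to $\underline H$.*

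*(B) If each marginal is the empirical distribution of $n$ observations, the graph of $\Phi_h$ is a polygonal line with at most $n^3$ vertices. It can be found by solving $O(n^3)$ assignment problems of size $n$.*

*(C) If $h=h_4$ and $v_L<v<v_U$, there is $\beta>0$ such that, under $H_v$, the potential outcomes are comonotone on $\{|D|\le\beta\}$ and countermonotone on each of $\{D>\beta\}$ and $\{D<-\beta\}$.*

Part (A) gives an ordered family of worst cases for a sensitivity analysis that gradually relaxes rank preservation.

In part (B), each ratio in Corollary 1(B) has the form $(a+bv)/v^{m/2}$ on an edge, and its supremum there is explicit. The polynomial count is not automatic: for general pairs of costs, the corresponding polygon can have superpolynomially many vertices [Hrubeš and Yehudayoff, 2021].

## 5 Numerical Examples

The following calculations are exact.

**Upper bound on kurtosis.** Let $Y_0$ be uniform on $\{-1,0,1\}$ and $Y_1$ uniform on $\{-2,0,2\}$. The six matchings give
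$$(\overline\mu^{(2)},\overline\mu^{(4)})\in\{(2/3,\,2/3),\ (2,\,6),\ (14/3,\,98/3),\ (6,\,54)\}.$$
Hence $\Phi_{h_4}(v)=10v-6$, and the kurtosis is largest at $v=6/5$.

| Method | Upper bound on kurtosis |
|---|---|
| Kawakami and Tian [2025] | $\infty$ |
| Ratio of the separate sharp moment bounds | $121.5$ |
| Corollary 1 | $25/6\approx4.17$ |

**Lower bound on kurtosis.** Let both outcomes be uniform on $\{-1,0,1\}$. Under $H^\diamond$ of Example 2, the second and fourth moments both equal $4/3$. The paired lower bound on kurtosis is therefore at most $3/4$. It is not sharp, since every kurtosis is at least $1$.

**Failure of the ordering.** Let both outcomes be uniform on $\{0,2,5\}$, and maximize $\mathbb E[-D^4+\lambda D^2]$. The unique maximizer exchanges $0$ and $2$ when $\lambda=10$, and exchanges $2$ and $5$ when $\lambda=15$. The corresponding values of $(H(0,0),H(2,2))$ are $(0,2/3)$ and $(1/3,1/3)$. Thus the three-point condition cannot be dropped from Theorem 2.

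## 6 Conclusion

For two bounded potential outcomes and a regular function of them, a test on $3\times3$ grids decides whether paired Fréchet inequalities are sharp for all marginals. For functions that pass the test, the sharp bound is an optimum over a lattice. This orders the extremal distributions and leads to exact algorithms for skewness and for the upper bound on kurtosis.

The paired bound is a variational formula rather than a closed form, and it is not sharp for the lower bound on kurtosis. We have not treated unbounded outcomes, sampling error, or product moments involving three or more potential outcomes.

## Appendix A Proofs

### A.1 Proof of Lemma 1

For $H\in\mathcal Q$ and any admissible $\gamma$,
$$U_1(g)-\mathbb E_H[g]=\int(\overline H-H)\,dw_++\int(H-\underline H)\,dw_-\ge\int\sigma\,d\gamma.$$
The inequality holds because both integrands are nonnegative and, by Eq. (3), their values at $z$ and $z'$ sum to at least $\sigma(z,z')$. Thus $\mathbb E_H[g]\le U_2(g)$.

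For the converse, we use Kantorovich duality [Kellerer, 1984]. For a bounded Borel function on a product of Polish spaces, the supremum of its integral over couplings equals the infimum of $\int\alpha_0+\int\beta_0$ over integrable functions whose sum dominates it.

Add a point $*$ to each side, with mass $w_-(\mathbb R^2)$ on the first side and $w_+(\mathbb R^2)$ on the second. Set $\sigma=0$ on pairs involving $*$. Given a dominating pair $(\alpha_0,\beta_0)$, put $\alpha=\alpha_0+\beta_0(*)$ and $\beta=\beta_0+\alpha_0(*)$. In this way, for each $\epsilon>0$, we obtain $\alpha,\beta\ge0$ with $\alpha(z)+\beta(z')\ge\sigma(z,z')$ and
$$\int\alpha\,dw_++\int\beta\,dw_-\le\sup_\gamma\int\sigma\,d\gamma+\epsilon.$$

Define
$$H(z')=\max\Big\{\underline H(z'),\ \sup_z\big[\overline H(z)-\alpha(z)-c(z,z')\big]\Big\}.$$
The function $c$ obeys the triangle inequality, and $\underline H,\overline H$ satisfy Eq. (3). Hence $H\in\mathcal Q$. Moreover, $\overline H-\alpha\le H\le\underline H+\beta$, so $\mathbb E_H[g]\ge U_2(g)-\epsilon$. ∎

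### A.2 A chain inequality

Let $g$ satisfy the three-point condition, and let $r(s,t)=\varphi(s)+\psi(t)-g(s,t)\ge0$.

A *chain* of length $k\ge0$ consists of an initial ordinate $t_0$, nodes $(s_i,t_i;a_i,b_i)$ for $i=1,\dots,k$, and a final abscissa $s_{k+1}$. Here $s_i,a_i\in\Omega_0$ and $t_i,b_i\in\Omega_1$, and we require
$$s_i\in\langle a_i,s_{i+1}\rangle,\qquad t_i\in\langle t_{i-1},b_i\rangle\qquad(1\le i\le k).\tag{5}$$
Its *value* is
$$S=\sum_{i=0}^kr(s_{i+1},t_i)+\sum_{i=1}^k\big\{r(a_i,t_i)+r(s_i,b_i)-r(s_i,t_i)\big\}.\tag{6}$$
Each node is a cross as in Example 2, and consecutive crosses share one tip. Repetitions are allowed. We also use Eq. (6) to define the value of an array that violates Eq. (5).

**Lemma 4.** *Every chain has $S\ge0$.*

*Proof.* Suppose that $S<0$ for a chain of minimal length $k$. Then $k\ge1$. Put
$$\delta_i(p,q)=r(p,t_i)+r(s_i,q)-r(p,q)-r(s_i,t_i)=\Delta_g(s_i,t_i;p,q).$$
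Node $i$ has four *corners* $(p,q)$, with $p\in\{a_i,s_{i+1}\}$ and $q\in\{b_i,t_{i-1}\}$. We distinguish them by these labels even when values coincide. A corner is *good* if $\delta_i(p,q)\ge0$. By Eq. (4), every node has a good corner.

**Step 1: every good corner is blocked.** We use the following values of shorter arrays.

- $L_i(p)$ uses $t_0$, the nodes before $i$, and final abscissa $p$.
- $R_i(q)$ uses initial ordinate $q$, the nodes after $i$, and $s_{k+1}$.
- $S_{-i}$ is the value after deleting node $i$.

Expanding Eq. (6) gives
$$\begin{aligned}
S&=\delta_i(a_i,b_i)+r(a_i,b_i)+L_i(s_i)+R_i(t_i)\\
&=\delta_i(s_{i+1},b_i)+r(a_i,t_i)+L_i(s_i)+R_i(b_i)\\
&=\delta_i(a_i,t_{i-1})+r(s_i,b_i)+L_i(a_i)+R_i(t_i)\\
&=\delta_i(s_{i+1},t_{i-1})+r(a_i,t_i)+r(s_i,b_i)+S_{-i}.
\end{aligned}\tag{7}$$

Call a corner $(s_{i+1},q)$ *blocked ahead* if $i<k$ and $t_{i+1}\notin\langle q,b_{i+1}\rangle$. Call a corner $(p,t_{i-1})$ *blocked behind* if $i>1$ and $s_{i-1}\notin\langle a_{i-1},p\rangle$.

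If a corner is not blocked, the arrays in its line of Eq. (7) are shorter chains and have nonnegative values. Since $S<0$, that corner is not good.

**Step 2: two consecutive nodes block each other.** A good corner of node $k$ must be blocked behind. Let $j\ge2$ be the first node having a good corner that is blocked behind, and let $i=j-1$. Every good corner of node $i$ is then blocked ahead and not behind.

Choose a good corner $(p,t_i)$ of node $j$ that is blocked behind, and a good corner $(s_j,q)$ of node $i$. Define $p'$ and $q'$ as the other labels, so that $\{p,p'\}=\{a_j,s_{j+1}\}$ and $\{q,q'\}=\{b_i,t_{i-1}\}$.

Blocking means that $s_i\notin\langle a_i,p\rangle$ and $t_j\notin\langle q,b_j\rangle$. Reversing either axis preserves Eqs. (4) and (5). We may therefore assume the strict inequalities below, and the weak ones follow from Eq. (5):
$$\max\{a_i,p\}<s_i\le s_j\le p',\qquad\max\{b_j,q\}<t_j\le t_i\le q'.\tag{8}$$

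Replace nodes $i$ and $j$ by the single *merged node* $(s_i,t_j;a_j,b_i)$. By Eq. (8), the result is a chain, so its value $S'$ is nonnegative. Expansion gives
$$S=S'+\varepsilon+r(a_i,t_i)+r(s_j,b_j),\qquad\varepsilon:=\delta_i(s_j,t_j)=\delta_j(s_i,t_i).$$
Hence $\varepsilon<0$.

**Step 3: the case $p=a_j$.** Apply Eq. (4) at $(s_i,t_i)$, with abscissae $a_i,s_j$ and ordinates $t_j,q'$.

The corners $(a_i,q')$ and $(s_j,q')$ of node $i$ are not blocked ahead; for the second, this follows from $b_j<t_j\le q'$. They are therefore not good. Also $\delta_i(s_j,t_j)=\varepsilon<0$. The remaining possibility is $\delta_i(a_i,t_j)\ge0$.

Replace $a_j$ by $a_i$ in the merged node. Since $a_i<s_i\le p'=s_{j+1}$, this is again a shorter chain, with value $S''\ge0$. Expansion gives
$$S=S''+\delta_i(a_i,t_j)+\delta_j(a_j,t_i)+r(a_j,t_i)+r(s_j,b_j)\ge0,$$
a contradiction.

**Step 4: the case $p=s_{j+1}$.** Now $p'=a_j$. Apply Eq. (4) at $(s_j,t_j)$, with abscissae $s_i,a_j$ and ordinates $b_j,t_i$.

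The corners $(a_j,b_j)$ and $(a_j,t_i)$ of node $j$ are not blocked; for the second, this follows from $a_i<s_i\le a_j$. They are therefore not good. Also $\delta_j(s_i,t_i)=\varepsilon<0$. Thus $\delta_j(s_i,b_j)\ge0$.

Expansion gives
$$S=T+\delta_j(s_i,b_j)+\delta_i(s_j,q)+r(a_i,t_i),$$
where
$$T=S'-r(s_i,q)+r(s_j,q)+r(s_i,b_j).$$
It remains to show that $T\ge0$.

If $q=b_i$, then $T$ is $r(s_j,q)$ plus the value of the merged chain with $b_i$ replaced by $b_j$. This is a chain because $b_j<t_j\le q'=t_{i-1}$.

If $q=t_{i-1}$, then $T=L_i(s_j)+T'$. Here $T'$ is the value of the array consisting of initial ordinate $b_j$, the merged node, the nodes after $j$, and $s_{k+1}$. The array defining $L_i(s_j)$ is a chain because the good corner $(s_j,t_{i-1})$ of node $i$ is not blocked behind. The array defining $T'$ is a chain because $b_j<t_j\le q'=b_i$.

All these chains are shorter than $k$. Hence $T\ge0$ and $S\ge0$, a contradiction. ∎

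### A.3 Proof of Lemma 2

Choose $a(t)$ and $b(s)$ with $r(a(t),t)=r(s,b(s))=0$. Consider only chains with $a_i=a(t_i)$ and $b_i=b(s_i)$. Let $B(s,t)$ be the infimum of the values of those ending at $(s_{k+1},t_k)=(s,t)$.

Lemma 4 and the chain of length zero give $0\le B\le r$. Put $A=r-B$. Then $A(a(t),t)=0$ and $B(s,b(s))=0$.

Suppose that $s\in\langle a(t),s'\rangle$. A chain ending at $(s,t)$ remains a chain when its final abscissa is changed to $s'$. Its value changes by $r(s',t)-r(s,t)$. Hence $B(s',t)\le B(s,t)+r(s',t)-r(s,t)$, which means $A(s,t)\le A(s',t)$.

Suppose that $t\in\langle t',b(s)\rangle$. To a chain ending at $(s,t')$, append the node $(s,t;a(t),b(s))$ and the final abscissa $s$. The new chain ends at $(s,t)$ and has the same value. Hence $B(s,t)\le B(s,t')$. ∎

### A.4 Discretization

Choose finite grids in $\Omega_0$ and $\Omega_1$, indexed by $n$. We require that they contain the maxima of these sets, that rounding up to the grid moves each point of these sets by at most $1/n$, and that each atom of the marginals eventually belongs to the grid.

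Let $\lfloor s\rfloor$ be the largest grid point not exceeding $s$. For $H\in\mathcal Q$, put $H_n(s,t)=H(\lfloor s\rfloor,\lfloor t\rfloor)$, taken to be zero if either grid point does not exist.

The function $H_n$ is the cumulative function of a signed array $\pi_n$ on the grid. By Eq. (1), the marginals of $\pi_n$ are those of the rounded outcomes. By Eqs. (1) and (3), every initial sum of a row or column lies between zero and the total of that row or column. Thus *all initial and terminal sums of rows and columns of $\pi_n$ are nonnegative*.

The CDFs of the rounded outcomes converge pointwise to $F_0$ and $F_1$. By Eqs. (1) and (3), $H_n\to H$ pointwise. Assumption 2 and dominated convergence give
$$\sum g\,\pi_n\longrightarrow\mathbb E_H[g].\tag{9}$$
In particular, $\mathbb E_H[g]$ is linear in $g$ and does not depend on the representation in Assumption 2.

### A.5 Proof of Theorem 1

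**(A) implies (B).** Fix $H\in\mathcal Q$, and let $V_n$ be the sharp bound for the rounded marginals. Linear programming duality gives $\varphi,\psi$ on the grids such that $r=\varphi+\psi-g\ge0$ and the sum of their marginal expectations is $V_n$. By lowering these functions where necessary, we may assume that $r$ has a zero in every row and column.

Write $r=A+B$ as in Lemma 2. A V-shaped function is a nonnegative combination of indicators of initial and terminal segments. Hence $\sum A\pi_n\ge0$ and $\sum B\pi_n\ge0$, and
$$\sum g\,\pi_n=V_n-\sum r\,\pi_n\le V_n.$$

Any coupling of the rounded outcomes lifts to an element of $\mathcal P$: draw each outcome from its conditional distribution given its rounded value. Uniform continuity of $g$ then gives $V_n\le V(g)+o(1)$. By Eq. (9), $\mathbb E_H[g]\le V(g)$, and Lemma 1 gives (B).

**(B) implies (C).** This is immediate.

**(C) implies (A).** Suppose that all four cross differences in Eq. (4) are negative, and take $H^\diamond$ from Example 2. The extreme points of $\mathcal P$ are the six matchings.

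For each of the four matchings that avoid $(s,t)$, the expectation of $g$ equals $\mathbb E_{H^\diamond}[g]$ plus one third of one of these cross differences. For the other two, it equals $\mathbb E_{H^\diamond}[g]$ plus one third of the sum over two opposite corners. Thus $V(g)<\mathbb E_{H^\diamond}[g]\le U_2(g)$. ∎

### A.6 Proof of Theorem 2

Let $G=(H-\tilde H)_+$. Both $H-G=\min\{H,\tilde H\}$ and $\tilde H+G=\max\{H,\tilde H\}$ satisfy Eqs. (1) and (3). By Theorem 1 and Lemma 1, $H$ and $\tilde H$ are optimal over $\mathcal Q$. Therefore $\int G\,dw\ge0\ge\int G\,d\tilde w$, and
$$\int G\,d(\tilde w-w)\le0.\tag{10}$$

Suppose that $G$ is positive somewhere. By Eq. (3), $G$ is a Lipschitz function of $(F_0(s),F_1(t))$. By Eq. (1), it vanishes when either CDF equals $0$ or $1$. Thus $G(s,t)>0$ at some non-maximal $s\in\Omega_0$ and $t\in\Omega_1$.

Choose $s'>s$ in $\Omega_0$ and $t'>t$ in $\Omega_1$ with $\mathbb P(s<Y_0<s')$ and $\mathbb P(t<Y_1<t')$ sufficiently small. Then $G\ge\epsilon>0$ on $[s,s')\times[t,t')$.

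Include these four coordinates in the grids of Section A.4. The function $G_n=(H_n-\tilde H_n)_+$ is constant on each bounded half-open grid cell and vanishes outside these cells. The $(\tilde w-w)$-measure of a cell is a cross difference of $\tilde g-g$, and so is positive. Hence
$$\int G_n\,d(\tilde w-w)\ge\epsilon\,\Delta_{\tilde g-g}(s,t;s',t')>0.$$
Letting $n\to\infty$ contradicts Eq. (10). ∎

### A.7 Proof of Lemma 3

**(A)** Use the corner $(a',b')$ in the supermodular case and $(a,b')$ in the submodular case.

**(B)** Translate $h$ so that $t-s=0$, and put
$$e(p,q)=h(p+q)+h(0)-h(p)-h(q).$$
Failure of Eq. (4) means that, for some $p,p',q,q'>0$,
$$e(p,q),\quad e(-p',-q'),\quad e(p,-q'),\quad e(-p',q)\quad\text{are all negative}.\tag{11}$$

Replace $h$ by its piecewise linear interpolant on the nine arguments involved and the finite endpoints of its interval of concavity. Its right derivative $\eta$ is nondecreasing up to some point $M$, nonincreasing from $M$ to some $M'\ge M$, and nondecreasing afterwards.

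With $l=\min\{p,q'\}$, we have
$$\begin{aligned}
e(p,q)&=\int_0^q\{\eta(\tau+p)-\eta(\tau)\}\,d\tau,\\
e(-p',-q')&=\int_{-p'}^0\{\eta(\tau)-\eta(\tau-q')\}\,d\tau,\\
e(p,-q')&=\int_{-q'}^{-q'+l}\eta(\tau)\,d\tau-\int_{p-l}^p\eta(\tau)\,d\tau.
\end{aligned}\tag{12}$$
The first two lines give $\tau>0$ with $\eta(\tau+p)<\eta(\tau)$, and $\tau'<0$ with $\eta(\tau')<\eta(\tau'-q')$. Therefore $M<\tau'<0<\tau<M'$. It follows that
$$\eta(\tau+p)<\eta(0)<\eta(\tau'-q').$$

To the right of zero, $\eta$ falls and then rises, so $\eta\le\eta(0)$ on $[0,p]$. To the left of zero, it rises and then falls, so $\eta\ge\eta(0)$ on $[-q',0]$. The third line of Eq. (12) now gives $e(p,-q')\ge0$, contradicting Eq. (11).

**(C)** The cross difference is
$$(p-s)\{f_1(q)-f_1(t)\}+(q-t)\{f_0(p)-f_0(s)\}.$$
Choose $p\in\{a,a'\}$ and $q\in\{b,b'\}$ independently at random, with means $s$ and $t$. The cross difference has mean zero, so it is nonnegative at some corner.

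**(D)** The cross difference is $(p-s)(q-t)(\alpha+\beta k_pl_q)$, where $k_p,l_q\ge0$ are difference quotients of $f_0,f_1$. Suppose that all four are negative. Then $k_al_b$ and $k_{a'}l_{b'}$ are both strictly below, or both strictly above, each of $k_al_{b'}$ and $k_{a'}l_b$. This is impossible because the two pairs of nonnegative numbers have the same product. ∎

### A.8 Proofs of Theorem 3 and Corollary 1

**Sufficiency.** The attainable pairs $(\mathbb E[D^2],\mathbb E[h])$ form a compact convex set. Thus $\Phi_h$ is concave and upper semicontinuous, and $V(g_\lambda)=\max_v\{\Phi_h(v)+\lambda v\}$. Concave conjugacy gives
$$\Phi_h(v)=\inf_\lambda\{V(g_\lambda)-\lambda v\}.$$
If $h''$ is quasi-convex, then $\{h''+2\lambda\le0\}$ is an interval. Lemma 3(B) and Theorem 1 give $V(g_\lambda)=U_2(g_\lambda)$ for every $\lambda$.

**Necessity.** Suppose that $h''$ is not quasi-convex. After a translation, there are $a<0<b$ such that $h''$ attains its maximum over $[a,b]$ at zero and is strictly smaller at both endpoints. Put
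$$\tilde h(\tau)=h(\tau)-h'(0)\tau-\tfrac12\{h''(0)-\epsilon\}\tau^2,\qquad\eta=\tilde h'.$$
For small $\epsilon>0$, we have $\eta(0)=0$, $\eta'(0)>0$, and $\eta(b)<0<\eta(a)$. Define $e$ using $\tilde h$, and set
$$p_*=\inf\{\tau>0:\eta(\tau)<0\},\qquad q_*=\inf\{\tau>0:\eta(-\tau)>0\}.$$

In the third line of Eq. (12) for $e(p_*,-q_*)$, the first integral is nonpositive and the second is nonnegative. One of their intervals has endpoint zero, so $e(p_*,-q_*)<0$.

Choose $p$ near $p_*$ and $q'$ near $q_*$ with $\eta(p)<0<\eta(-q')$ and $e(p,-q')<0$. For sufficiently small $q,p'>0$, the first two lines of Eq. (12) are negative. Also $e(-p',q)<0$, because $\tilde h$ is strictly convex near zero. Thus Eq. (11) holds.

By Section A.5, there are marginals and $H\in\mathcal Q$ with $\mathbb E_H[\tilde h]>V(\tilde h)$. Let $v=\mathbb E_H[D^2]$. By Eq. (2), $v$ is a constant minus twice the integral of $H$ over a rectangle, so Eq. (1) gives $v\in[v_L,v_U]$.

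Every element of $\mathcal P$ with variance $v$ gives the quadratic polynomial $h-\tilde h$ the same expectation as $H$ does. Consequently,
$$\Phi_h(v)<\mathbb E_H[h]\le\Psi_h(v),$$
where the second inequality follows from Lemma 1. ∎

**Corollary 1.** Part (A) follows from Lemma 3(B) and Theorem 1. Part (B) follows from Theorem 3, since $\pm h_3''$ and $h_4''$ are quasi-convex. For part (C), the second derivative of $\tau^4+\kappa\tau^3+\lambda\tau^2$ is convex, so Lemma 3(B) and Theorem 1 apply for all $\kappa,\lambda$. The conjugacy argument above, with two constraints, gives the formula. ∎

### A.9 Proof of Theorem 4

**(A)** Let $\mathcal O_\lambda\subset\mathcal P$ be the set of maximizers for $g_\lambda$. For $\lambda<\lambda'$, the difference $g_\lambda-g_{\lambda'}$ is strictly supermodular. By Lemma 3(B) and Theorem 2, every member of $\mathcal O_\lambda$ dominates every member of $\mathcal O_{\lambda'}$.

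The set $\mathcal P$ is weakly compact, and pointwise order of CDFs is preserved under weak limits. Limits of maximizers as the parameter tends to $\lambda$ from below and from above therefore give a greatest element $H_\lambda^+$ and a least element $H_\lambda^-$ of $\mathcal O_\lambda$.

For $v_L<v<v_U$, let $\lambda(v)$ be minus the right derivative of $\Phi_h$ at $v$. This is nondecreasing in $v$, and a maximizer at variance $v$ belongs to $\mathcal O_{\lambda(v)}$. Since $\mathbb E_H[D^2]$ decreases as $H$ increases, some mixture $H_v$ of $H_{\lambda(v)}^+$ and $H_{\lambda(v)}^-$ has variance $v$. This mixture lies in $\mathcal O_{\lambda(v)}$ and so attains $\Phi_h(v)$.

Let $v<v'$. If $\lambda(v)<\lambda(v')$, then $H_v\ge H_{v'}$ by the first paragraph. Otherwise they are mixtures of the same two CDFs, and $H_{v'}$ puts more weight on the smaller one. Finally, by Eq. (2) and right continuity, the only CDFs with variances $v_L$ and $v_U$ are $\overline H$ and $\underline H$.

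**(B)** Here $\mathcal P$ is the convex hull of the matchings of the two samples, so the graph is polygonal. Each vertex is the unique maximizer of $\Phi_h(v)+\lambda v$ for some $\lambda$, and it is attained by a matching.

By Theorem 2, the CDFs of these matchings are ordered, and they are distinct. The sum of $nH(s,t)$ over the grid of observed values is an integer between $1$ and $n^3$. It takes different values at different vertices, so there are at most $n^3$ vertices.

To find them, use the method of Eisner and Severance [1976]. Start with the two endpoints, and solve the assignment problem in the direction normal to the chord between two adjacent known points. Each solution either certifies the chord or finds a new point of the graph. At most one new point is found in the interior of each edge, so $O(n^3)$ problems suffice.

**(C)** Let $\lambda=\lambda(v)$. If $\lambda\ge0$, then $g_\lambda$ is a strictly convex function of $y_1-y_0$, and Eq. (2) shows that $\underline H$ is its only maximizer. Since $v<v_U$, we may write $\lambda=-6\beta^2$ with $\beta>0$.

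For a continuous objective, exchanging the partners of two points in the support of a maximizer cannot increase the objective [Gangbo and McCann, 1996]. Take support points $(s,t)$ and $(s',t')$, with centered effects $d$ and $d'$. Computing the change gives
$$(s'-s)(t'-t)\big\{3(d+d')^2+(s'-s)^2+(t'-t)^2-12\beta^2\big\}\le0.\tag{13}$$

If $d,d'>\beta$ or $d,d'<-\beta$, the expression in braces is positive. Hence $(s'-s)(t'-t)\le0$.

If $|d|,|d'|\le\beta$ and $(s'-s)(t'-t)<0$, then $(s'-s)^2+(t'-t)^2<(d-d')^2$. Since $3(d+d')^2+(d-d')^2\le12\beta^2$, the expression in braces is negative, which contradicts Eq. (13). Thus the middle group is comonotone and the two outer groups are countermonotone. ∎
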